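\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,algorithm,algpseudocode}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bV}{\bm{V}}
\newcommand{\bpsi}{\bm{\psi}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Bld}{B_{\mathrm{ld}}}
\newcommand{\Brt}{B_{\mathrm{rt}}}
\newcommand{\KL}{\mathrm{KL}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Multitask Online Mirror Descent with the\\ Best Interaction Matrix in Hindsight}
\author{Claude}
\date{Autonomous unpublished manuscript}

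\begin{document}
\maketitle

\begin{abstract}
We present LMT-OMD, a lifted form of Multitask Online Mirror Descent (MT-OMD) that learns the task interaction matrix instead of receiving it as an input.
For $N$ tasks, horizon $T$, and adversarial losses and activations, its Euclidean instance attains the MT-OMD bound for all interaction matrices at once, up to an absolute constant, the regret of a single task, and a term measuring the gradient energy along the comparators.
In particular, its regret is of order $\sqrt{1+k+\sigma_S^2(N-1)+N\omega_S}\,\sqrt{T}$ simultaneously for all subspaces $S$, where $k=\dim S$, $\sigma_S^2$ is the task variance orthogonal to $S$, and $\omega_S$ is the normalized gradient energy inside $S$.
The choice $S=\{0\}$ gives the $\sqrt{1+\sigma^2(N-1)}\sqrt{T}$ rate of Cesa-Bianchi, Laforgue, Paudice and Pontil, and other choices can be smaller by a factor of order $\sqrt{N}$.
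The bound has no logarithmic factor, is dimension-free, and is matched by a lower bound.
Each update is a convex program of polynomial size.
Finally, we extend the guarantee to arbitrary strongly convex regularizers, with a logarithmic loss and an algorithm of size exponential in $N$.
\end{abstract}

\section{Introduction}

Multitask learning \citep{caruana} pays off only if the learner shares information among the right tasks.
In online convex optimization, the pattern of sharing is usually encoded by a positive definite interaction matrix $A$ \citep{cavallanti}.
The MT-OMD algorithm of \citet{mtomd} accepts any such matrix, and its regret bound is small when $A$ fits the best models $u_1,\dots,u_N$ of the tasks.
However, $A$ must be fixed before any loss is seen.
With a matrix that treats all pairs of tasks alike, the regret is of order $\sqrt{1+\sigma^2(N-1)}\sqrt{T}$, where $\sigma^2$ is the variance of the $u_i$.
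This rate is optimal as a function of $\sigma^2$, but it only captures tasks gathered around one point.
Two groups of users with opposite tastes already bring it back to the $\sqrt{NT}$ rate of independent learning, although a matrix that knew the groups would give $\sqrt{T}$.
\citet{mtomd} leave adaptivity to the best interaction matrix as an open direction.

In this work, we determine the cost of this adaptivity.
Let $U$ be the matrix with rows $u_i$, and suppose for now that the models and the subgradients $g_t$ have Euclidean norm at most $1$.
The MT-OMD bound, optimized in hindsight, is the infimum of $\sqrt{T\tr(U^\top AU)}$ over all $A$ with $\max_i (A^{-1})_{ii}\le1$.
Our main result (Theorem~\ref{thm:main}) gives a single algorithm whose regret is at most
\begin{equation}\label{eq:intro}
11\,\inf_A\ \sqrt{T+T\tr(U^\top AU)+N\sum_{t=1}^T (Ug_t)^\top A\,(Ug_t)}\,,
\end{equation}
where $A$ ranges over the same matrices.
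The same algorithm also retains the variance bound, without knowing $\sigma^2$.
The last term in~\eqref{eq:intro} is the price of not knowing $A$.
It involves only the components of the gradients along the comparators.
When the gradients are spread over at least $N$ directions, it is dominated by the middle term, so that the best matrix is matched up to a constant.
When they are spread over fewer directions, we show that every algorithm pays this price.

Running Hedge over interaction matrices does not give~\eqref{eq:intro}.
There are exponentially many ways of splitting the tasks into two groups, so the usual expert bound is already of order $\sqrt{NT}$.
We instead run mirror descent on one positive definite matrix, whose blocks hold an inverse interaction matrix, the predictions, and a covariance matrix on the features.
The difficulty is that the stability of this method depends on the variance that the current iterate assigns to a gradient it has not seen yet.
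We handle it by combining two matrix regularizers with a penalty that moves this variance from the iterate to the comparator.
Section~\ref{sec:setting} describes the problem and the lifted scheme, Section~\ref{sec:analysis} contains the regret bounds, and Section~\ref{sec:algo} discusses the implementation.

\paragraph{Related work.}
The asynchronous model we study goes back to \citet{cavallanti}.
\citet{saha} update the interaction matrix online, without a regret bound.
\citet{achddou} extend the variance bound of \citet{mtomd} to arbitrary communication graphs, with interaction matrices that remain fixed.
For tasks that arrive one after the other, \citet{denevi} give parameter-free bounds in terms of the distances of the $u_i$ to a common center.
The idea of treating the interaction matrix as part of the comparator appears in the preprint of \citet{adatask}, which assumes stochastic activations.
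That preprint states a bound with no counterpart to the last term of~\eqref{eq:intro}; Remark~\ref{rmk:stochastic} shows that such a bound cannot hold if the loss may depend on the active task.
In the batch setting, the trace norm bounds of \citet{pontil} have two terms analogous to ours.

The closest techniques come from online matrix prediction.
We borrow the embedding of a rectangular matrix into a semidefinite one from \citet{hks}, the log-determinant regularizer from \citet{christiano} and \citet{moridomi}, and the matrix square root regularizer from \citet{alo}.
Quadratic penalties that yield a variance measured at the comparator are also classical \citep{cms,steinhardt,metagrad}, as is the idea of adding the predictions of two learners \citep{cutkosky}.
When specialized to multitask classification, the bounds of \citet{herbster} and \citet{liu} resemble~\eqref{eq:intro}, but with the sum over $t$ replaced by $T$ times a known bound on its largest term.
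The trace norm bound of \citet{foster} depends instead on the busiest task and on the heaviest gradient direction, whether or not that direction matters to the comparator.
These three works also assume that the direction of the gradient is revealed before the prediction is made.
Appendix~\ref{apx:comparison} gives an instance on which all their bounds are of order at least $\sqrt{NT}$ and ours is of order $\sqrt{T}$.
To our knowledge, no earlier bound adapts to the interaction matrix for an arbitrary regularizer.

\section{Multitask Online Learning}\label{sec:setting}

We first recall the setting and the guarantee of \citet{mtomd}, and then describe the scheme behind both of our algorithms.

\paragraph{Problem formulation and reminders on MT-OMD.}
There are $N\ge2$ tasks, which share a nonempty closed convex decision set $V\subset\R^d$.
We fix a norm $\|\cdot\|$, with dual $\|\cdot\|_\star$, and assume $\|x\|\le D$ on $V$.
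In round $t\le T$, the adversary activates a task $i_t$, the learner predicts $x_t\in V$, pays a convex loss $\ell_t(x_t)$, and observes $g_t\in\partial\ell_t(x_t)$ with $\|g_t\|_\star\le L$.
The learner knows $T$, $D$ and $L$.
We write $X^{(i)}\in\R^d$ for row $i$ of a matrix $X\in\R^{N\times d}$, and $\bV$ for the set of matrices with all rows in $V$.
The multitask regret against $U\in\bV$, with rows $u_i$, is
\begin{equation}\label{eq:regret}
R_T(U)=\sum_{t=1}^T\big(\ell_t(x_t)-\ell_t(u_{i_t})\big)\le\sum_{t=1}^T\langle g_t,x_t-u_{i_t}\rangle\,.
\end{equation}
All our upper bounds are proved for the right-hand side, the linearized regret, and hold for every sequence $(i_t,g_t)$ with $\|g_t\|_\star\le L$.

An interaction matrix is a symmetric positive definite $A\in\R^{N\times N}$.
We associate with it the quantities
\[
\kappa(A)=\max_{i\le N}\,(A^{-1})_{ii}\,,\qquad
\|U\|_A^2=\sum_{i=1}^N\big\|(A^{1/2}U)^{(i)}\big\|^2,\qquad
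\cE_A(U)=\sum_{t=1}^T(Ug_t)^\top A\,(Ug_t)\,.
\]
We call $\cE_A(U)$ the \emph{gradient energy} along $U$.
For the Euclidean norm, $\|U\|_A^2=\tr(U^\top AU)$.

Let $\psi$ be $\lambda$-strongly convex with respect to $\|\cdot\|$, and let $\bpsi(Y)=\sum_i\psi(Y^{(i)})$.
MT-OMD is mirror descent with regularizer $\bpsi(A^{1/2}\,\cdot)$.
In all the applications given by \citet{mtomd}, the initial point $X_1$ is such that the rows of $A^{1/2}X_1$ equal a common point $x^*$.
After replacing $\psi$ with the nonnegative function $B_\psi(\cdot,x^*)$, its Bregman divergence from $x^*$, their Theorem~1 reads
\begin{equation}\label{eq:mtomd}
R_T(U)\le\frac{\bpsi(A^{1/2}U)}{\eta}+\kappa(A)\,\frac{\eta}{2\lambda}\sum_{t=1}^T\|g_t\|_\star^2\,.
\end{equation}
Here $A$ and $\eta$ are parameters of the algorithm.
For $\psi=\frac12\|\cdot\|_2^2$ and $\|g_t\|_2=L$, the infimum of~\eqref{eq:mtomd} over both is
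\begin{equation}\label{eq:oracle}
\gamma(U)\,L\sqrt{T}\,,\qquad\text{where}\qquad\gamma(U)=\inf_{A\colon\kappa(A)\le1}\|U\|_A\,.
\end{equation}
This oracle bound requires knowing $U$ in advance, and it is our benchmark.

\paragraph{A lifted extension.}
We let the iterate live in a larger space, in which each comparator has one representation for every interaction matrix.
A \emph{lifting} consists of a convex set $\cK$, a linear map $\Pi$ with $\Pi(\cK)\subset\bV$, a convex regularizer $\Psi\colon\cK\to[0,\infty)$, and convex penalties $h_t\colon\cK\to\R$ determined by $(i_t,g_t)$.
Lifted MT-OMD (LMT-OMD) is lazy mirror descent, i.e., Follow-the-Regularized-Leader, on the penalized losses:
\begin{equation}\label{eq:update}
w_t\in\argmin_{w\in\cK}\ \Psi(w)+\sum_{s<t}\Big(\big\langle g_s,\Pi(w)^{(i_s)}\big\rangle+h_s(w)\Big)\,,\qquad x_t=\Pi(w_t)^{(i_t)}\,.
\end{equation}
To avoid differentiability assumptions, we define Bregman divergences through directional derivatives, as in \citet{joulani}:
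\begin{equation}\label{eq:bregman}
B_\Psi(w',w)=\lim_{\tau\downarrow0}\frac{(1-\tau)\Psi(w)+\tau\Psi(w')-\Psi\big((1-\tau)w+\tau w'\big)}{\tau}\in[0,\infty]\,.
\end{equation}
This is the usual divergence when $\Psi$ is differentiable at $w$.
We call a lifting \emph{stable} if the minimum in~\eqref{eq:update} is always attained and, for all $t$ and all $w,w'\in\cK$,
\begin{equation}\label{eq:stable}
\big\langle g_t,\Pi(w)^{(i_t)}-\Pi(w')^{(i_t)}\big\rangle\le h_t(w')+B_\Psi(w',w)\,.
\end{equation}

\section{Regret Analysis}\label{sec:analysis}

We begin with a bound valid for every stable lifting, which follows from the standard analysis of Follow-the-Regularized-Leader.
The substance of the section is the construction of two stable liftings, one for the Euclidean geometry and one for general regularizers.
Complete proofs are in Appendix~\ref{apx:proofs}.

\begin{theorem}\label{thm:generic}
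With a stable lifting, LMT-OMD satisfies, for all $U\in\bV$ and all $w\in\cK$ such that $\Pi(w)=U$,
\[
R_T(U)\le\Psi(w)+\sum_{t=1}^Th_t(w)\,.
\]
\end{theorem}

The representation $w$ appears only in the analysis, so it may be chosen after all losses are known.

\subsection{Lifted Multitask Online Gradient Descent}\label{sec:ogd}

In this subsection the norm is Euclidean.
Let $A_0=2\big(I_N-\frac{\one\one^\top}{N+1}\big)$.
This is the clique matrix of \citet{mtomd}, rescaled so that $A_0^{-1}=\frac12(I_N+\one\one^\top)$ and $\kappa(A_0)=1$.
The lifted variable is a pair $w=(Z,W)$, where $Z\in\R^{N\times d}$ and $W$ is a symmetric matrix of order $N+d$.
We set
\[
W=\begin{pmatrix}K&X\\X^\top&M\end{pmatrix},\qquad\Pi(w)=X+Z\,,\qquad
\cK=\Big\{w\colon W\succ0,\ \max_{i\le N}K_{ii}\le2,\ X+Z\in\bV\Big\}\,.
\]
Let $\Bld$ and $\Brt$ be the Bregman divergences of the convex functions $W\mapsto-\ln\det W$ and $M\mapsto-\tr M^{1/2}$.
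Given learning rates $\eta,\theta>0$, let $\beta=\sqrt{\eta/\theta}$ and $W_0=\mathrm{diag}(I_N,\beta^2I_d)$, and define
\begin{equation}\label{eq:lift_ogd}
\begin{aligned}
\Psi(w)&=\frac{\|Z\|_{A_0}^2}{2\eta}+\frac{\Bld(W,W_0)}{\theta}+3L\,\Brt(M,\beta^2I_d)\,,\\
h_t(w)&=\frac{\eta}{2}\|g_t\|_2^2+\frac{9\theta}{2}\,g_t^\top Mg_t\,.
\end{aligned}
\end{equation}
We call the resulting algorithm LMT-OGD.

\begin{proposition}\label{prop:ogd}
Assume $\eta\theta L^2\le1/4$.
For every $U\in\bV$, every decomposition $U=U'+U''$ in $\R^{N\times d}$, and every interaction matrix with $\kappa(A)\le1$, LMT-OGD satisfies
\[
R_T(U)\le\frac{2\|U'\|_A^2}{\eta}+\frac{\|U''\|_{A_0}^2}{2\eta}+5\eta\sum_{t=1}^T\|g_t\|_2^2+\frac{N}{\theta}+\frac{9\theta}{2}\,\cE_A(U')\,.
\]
\end{proposition}

\noindent{\it Proof sketch.}
The log-determinant bounds the change in the loss of the block $X$ in terms of $g_t^\top Mg_t$ and $g_t^\top M'g_t$, the values at the old and at the new point.
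Only the second is paid for by the penalty.
The square root regularizer pays for the first whenever it is much larger than the second, and this gives stability.
We then apply Theorem~\ref{thm:generic} with
\[
Z=U''\,,\qquad W=W_0+\begin{pmatrix}A^{-1}&U'\\U'^\top&U'^\top AU'\end{pmatrix}.\tag*{$\square$}
\]

Both learning rates can be tuned from a single guess of the final bound.
For $j=0,\dots,J$, with $J=\lceil\log_2(2N)\rceil$, let
\begin{equation}\label{eq:grid}
\Gamma_j=2^jDL\sqrt{T}\,,\qquad\eta_j=\frac{\Gamma_j}{2L^2T}\,,\qquad\theta_j=\frac{N}{2\Gamma_j}\,.
\end{equation}
Hedge-LMT-OGD feeds the same gradients to these $J+1$ instances.
It averages their predictions using Hedge, with prior weights proportional to $2^{-j}$ and rate $1/(DL\sqrt{T})$; see Algorithm~\ref{alg}.
If $T<N$, it numbers the tasks by order of first appearance and runs with $T$ tasks.
The following is our main result.

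\begin{theorem}\label{thm:main}
For all $U\in\bV$, Hedge-LMT-OGD satisfies
\[
R_T(U)\le11\inf_{U'+U''=U}\ \inf_{A\colon\kappa(A)\le1}\sqrt{L^2T\Big(D^2+\|U'\|_A^2+\|U''\|_{A_0}^2\Big)+N\,\cE_A(U')}\,.
\]
\end{theorem}

Taking $U''=0$ gives~\eqref{eq:intro}.
More explicit consequences use the following quantities.

\begin{definition}
Let $S\subset\R^d$ be a linear subspace with orthogonal projector $P$, and let $\bar u=\frac1N\sum_iu_i$.
The \emph{residual variance} of $U$ and the \emph{energy fraction} of $S$ are
\[
\sigma_S^2=\frac{1}{(N-1)D^2}\sum_{i=1}^N\big\|(I_d-P)(u_i-\bar u)\big\|_2^2\,,\qquad\omega_S=\frac{1}{L^2T}\sum_{t=1}^T\|Pg_t\|_2^2\,.
\]
The gradients are \emph{$r$-spread} if $\sum_tg_tg_t^\top\preceq(L^2T/r)\,I_d$.
In that case, $\omega_S\le\dim(S)/r$ for every $S$.
\end{definition}

\begin{proposition}\label{prop:subspace}
For all $U\in\bV$ and all subspaces $S$, Hedge-LMT-OGD satisfies, with $k=\dim S$,
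\begin{equation}\label{eq:subspace}
R_T(U)\le11\,DL\sqrt{3+k+2\sigma_S^2(N-1)+N\omega_S}\ \sqrt{T}\,.
\end{equation}
If the gradients are $r$-spread, it also satisfies
\begin{equation}\label{eq:spread}
R_T(U)\le11\,L\sqrt{D^2+(1+N/r)\,\gamma(U)^2}\ \sqrt{T}\,.
\end{equation}
\end{proposition}

For $S=\{0\}$, the quantity $\sigma_S^2$ is the task variance and $\omega_S=0$.
Bound~\eqref{eq:subspace} then recovers Proposition~2 of \citet{mtomd}, up to the constant.
It does so without knowing the variance, and the nonuniform prior removes the additive $\sqrt{T\ln N}$ of their adaptive variant.
For $k\ge1$, the variance explained by $k$ unknown directions is removed from the bound, in exchange for $k+N\omega_S$.
By~\eqref{eq:spread}, the oracle bound~\eqref{eq:oracle} is matched up to a constant whenever $r\ge N$ and $\gamma(U)\ge D$.
The next result shows that none of these terms can be improved.

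\begin{proposition}\label{prop:lower}
Let $V$ be the Euclidean ball of radius $D$ and let $\sigma\in[0,1]$.
Let $k,r$ be integers with $1\le k\le r\le\min\{d,T\}$ and $k\le N\le T$.
For any algorithm, there exist activations, linear losses with $r$-spread gradients of norm at most $L$, a subspace $S$ of dimension $k$, and $U\in\bV$ with $\sigma_S\le\sigma$, such that
\[
R_T(U)\ge\frac{DL}{6}\sqrt{k+\sigma^2(N-1)+Nk/r}\ \sqrt{T}\,.
\]
For $\sigma=0$, one can also ensure $\gamma(U)\le D\sqrt{k}$.
For randomized algorithms, the bound holds in expectation.
\end{proposition}

On this class of instances, \eqref{eq:subspace} is at most $22\,DL\sqrt{k+\sigma^2(N-1)+Nk/r}\sqrt{T}$.
The minimax regret is therefore determined up to an absolute constant, jointly in all the parameters, and one algorithm attains it for all $(k,\sigma,r)$.
The case $\sigma=0$ shows that the factor $1+N/r$ in~\eqref{eq:spread} is necessary.

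We close the subsection by showing that no fixed choice of $A$ in~\eqref{eq:mtomd} gives a comparable guarantee.

\begin{proposition}\label{prop:separation}
Let $V$ be the Euclidean ball of radius $D$, let $v$ be a unit vector, and let $U_s=Dsv^\top$ for $s\in\{-1,1\}^N$.
Assume that $\|g_t\|_2=L$ for all $t$ and that $\sum_t\langle g_t,v\rangle^2\le L^2T/N$.
Then Hedge-LMT-OGD satisfies $R_T(U_s)\le25\,DL\sqrt{T}$ for all $s$.
On the other hand, for $\psi=\frac12\|\cdot\|_2^2$ and any $A$ and $\eta$, there is an $s$ for which the right-hand side of~\eqref{eq:mtomd} is at least $DL\sqrt{NT}$.
\end{proposition}

\subsection{Extension to any Regularizer}\label{sec:general}

The semidefinite lifting relies on the Euclidean structure, whereas~\eqref{eq:mtomd} holds in every geometry.
For a general regularizer we start from the factorization $U=A^{-1/2}Y$, where $Y=A^{1/2}U$.
The rows of $Y$ are learned with $\psi$.
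Each column of $A^{-1/2}$ is cut into dyadic levels, and each level is learned by exponential weights over sign patterns.

Let $\cY\subset\R^d$ be a compact convex set on which $\|y\|\le\rho$.
Let $\psi\colon\cY\to[0,\infty)$ be continuous and $\lambda$-strongly convex with respect to $\|\cdot\|$.
Given parameters $\kappa,\eta,\theta>0$, define
\[
\Lambda=\ln(2N)\,,\qquad m=1+\lceil\log_4N\rceil\,,\qquad a_l=2^{-l}\sqrt{\kappa}\,,\qquad\frac{1}{\vartheta_l}=\frac{a_l^2}{\theta}+2a_l\rho L\qquad(0\le l<m)\,.
\]
Let $\pi$ be the distribution on $\{-1,0,1\}^N$ with $\pi_s\propto(2N)^{-\|s\|_1}$.
For each column $n\le N$ and level $l<m$, the lifted variable $w$ contains a distribution $p^{nl}$ on $\{-1,0,1\}^N$ and vectors $z^{nl}_s=p^{nl}_sy^{nl}_s$ with $y^{nl}_s\in\cY$.
We set
\begin{equation}\label{eq:lift_general}
\begin{aligned}
\Pi(w)^{(i)}&=\sum_{n,l,s}a_l\,s_i\,z^{nl}_s\,,\\
\Psi(w)&=\sum_{n,l}\bigg(\frac{\KL(p^{nl}\,\|\,\pi)}{\vartheta_l}+\frac1\eta\sum_sp^{nl}_s\,\psi(y^{nl}_s)\bigg)\,,\\
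h_t(w)&=\sum_{n,l,s}p^{nl}_s\,s_{i_t}^2\Big(\theta\,\langle g_t,y^{nl}_s\rangle^2+\frac{2\eta a_l^2}{\lambda}\|g_t\|_\star^2\Big)\,,
\end{aligned}
\end{equation}
and let $\cK$ be the set of all such $w$ with $\Pi(w)\in\bV$.
These objects are convex in the coordinates $(p,z)$, and $\Psi$ is a dilated regularizer in the sense of \citet{hoda}.

\begin{theorem}\label{thm:general}
For every $U\in\bV$, and every interaction matrix such that $\kappa(A)\le\kappa$ and the rows of $A^{1/2}U$ belong to $\cY$, LMT-OMD with lifting~\eqref{eq:lift_general} satisfies
\[
R_T(U)\le m\,\frac{\bpsi(A^{1/2}U)}{\eta}+\frac{10\kappa\eta}{\lambda}\sum_{t=1}^T\|g_t\|_\star^2+\theta\,\cE_A(U)+\frac{6\kappa N\Lambda}{\theta}+7\rho L\sqrt{\kappa}\,N^{3/2}\Lambda\,.
\]
\end{theorem}

The first two terms are those of~\eqref{eq:mtomd}, up to a constant and the factor $m=\mathcal{O}(\ln N)$, but the algorithm no longer depends on $A$.
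For squared norms, the remaining parameters can be tuned by Hedge as before.
The grid is given in Appendix~\ref{apx:norms}.

\begin{proposition}\label{prop:norms}
Assume that $\frac12\|\cdot\|^2$ is $\lambda$-strongly convex with respect to $\|\cdot\|$ on $\R^d$, and that $T\ge N^3\ln(2N)$.
Then Hedge over $J+1$ instances of LMT-OMD satisfies, for all $U\in\bV$,
\[
R_T(U)\le33\sqrt{\ln(2N)}\inf_{A\colon\kappa(A)\le1}\sqrt{\frac{L^2T}{\lambda}\Big(D^2+\|U\|_A^2\Big)+N\,\cE_A(U)}\,.
\]
\end{proposition}

\subsection{Regularizers on the Simplex}

Theorem~\ref{thm:general} also covers regularizers with a restricted domain.
Let $V=\cY$ be the probability simplex with the $\ell_1$ norm, and let $\psi(y)=\ln d+\sum_jy_j\ln y_j$.
Then $\lambda=\rho=1$ and $0\le\psi\le\ln d$.

As an example, suppose that the tasks form unknown clusters, each of size at least $N/k$, and that the comparators coincide within each cluster.
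Let $P\in\R^{N\times N}$ be the projector that averages within clusters, and take $A=I_N+N(I_N-P)$.
Then $A^{1/2}U=U$ and $\cE_A(U)=\sum_{t,i}\langle g_t,u_i\rangle^2$.
Moreover $A^{-1}=P+(I_N-P)/(N+1)$, so that $\kappa(A)\le2k/N$.
If $\cE_A(U)\le\omega NL^2T$, then Theorem~\ref{thm:general}, with $\kappa=2k/N$ and with $\eta,\theta$ tuned to $k$ and $\omega$, gives
\[
R_T(U)=\mathcal{O}\Big(L\sqrt{k\,(\ln d+N\omega)\,T\ln(2N)}+L\sqrt{k}\,N\ln(2N)\Big)\,.
\]
The factor $\ln d$ is thus multiplied by $k$ instead of $N$, although the partition is not known.

\subsection{Additional Remarks}

The activations in Proposition~\ref{prop:lower} are deterministic.
One may ask whether random activations remove the need for the energy term.

\begin{remark}[Stochastic activations]\label{rmk:stochastic}
For i.i.d.\ uniform activations, \citet[Theorem~5]{adatask} state an expected regret of order $L\|U\|_{\mathrm{tr}}\sqrt{T/N}$, up to logarithmic factors, where $\|\cdot\|_{\mathrm{tr}}$ is the trace norm.
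No algorithm achieves this if the loss may depend on the active task.
Take $d=1$, $T=N$, a uniformly random $s\in\{-1,1\}^N$, and $\ell_t(x)=|x-s_{i_t}|$.
The comparator $U=s$ has zero loss.
When a task is activated for the first time, its sign is independent of the past, so the learner pays at least $1$ in expectation.
The expected number of distinct activated tasks is at least $(1-1/e)N$.
Hence some fixed $s$ forces an expected regret of at least $(1-1/e)N$, while $\|U\|_{\mathrm{tr}}\sqrt{T/N}=\sqrt{N}$.
\end{remark}

\section{Algorithms}\label{sec:algo}

The lifting of Section~\ref{sec:general} has exponentially many coordinates in $N$, and we do not claim that it can be run efficiently.
This section concerns the Euclidean algorithm.

\paragraph{LMT-OGD.}
The past enters update~\eqref{eq:update} only through $H_t=\sum_{s<t}e_{i_s}g_s^\top$ and $\Sigma_t=\sum_{s<t}g_sg_s^\top$.
After dropping constants, $w_t$ minimizes over $\cK$ the function
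\begin{equation}\label{eq:program}
\begin{aligned}
&\tr\big(H_t^\top(X+Z)\big)+\frac{\|Z\|_{A_0}^2}{2\eta}+\frac{\tr K-\ln\det W}{\theta}\\
&\qquad+\frac{9\theta}{2}\tr(\Sigma_tM)+\Big(\frac1\eta+\frac{3L}{2\beta}\Big)\tr M-3L\tr M^{1/2}\,.
\end{aligned}
\end{equation}
This is a convex program in $\mathcal{O}\big((N+d)^2\big)$ variables.
Since $\tr M^{1/2}$ is the maximum of $\tr R$ over symmetric $R$ with $R^2\preceq M$, it is a semidefinite program with a log-determinant objective when $V$ is a ball or a polytope.
Numerical errors do not accumulate, because~\eqref{eq:program} does not involve earlier iterates.
Predicting a point of $V$ within distance $\varepsilon$ of the exact prediction adds at most $\varepsilon LT$ to the linearized regret.

\begin{algorithm}[h]
\caption{Hedge-LMT-OGD (for $T\ge N$)}\label{alg}
\textbf{input:} decision set $V$, bounds $D$ and $L$, horizon $T$\\
\textbf{initialization:} $H_1=0$, $\Sigma_1=0$, and for $j=0,\dots,J$, weight $\mu_j=2^{-j}$ and rates $(\eta_j,\theta_j)$ from~\eqref{eq:grid}
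\begin{algorithmic}[1]
\For{$t=1,\dots,T$}
\State For each $j$, minimize~\eqref{eq:program} over $\cK$ with rates $(\eta_j,\theta_j)$, obtaining $w_{t,j}$
\State Receive $i_t$, set $x_{t,j}=\Pi(w_{t,j})^{(i_t)}$, and predict $x_t=\sum_j\mu_jx_{t,j}\big/\sum_j\mu_j$
\State Observe $g_t\in\partial\ell_t(x_t)$ and set $H_{t+1}=H_t+e_{i_t}g_t^\top$, $\Sigma_{t+1}=\Sigma_t+g_tg_t^\top$
\State For each $j$, multiply $\mu_j$ by $\exp\big(-\langle g_t,x_{t,j}\rangle/(DL\sqrt{T})\big)$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{remark}[How the tasks communicate]
If the constraint $X+Z\in\bV$ is inactive, the optimality conditions of~\eqref{eq:program} in $Z$ and $X$ read
\[
Z=-\eta A_0^{-1}H_t\,,\qquad X=-\frac\theta2\,K\,H_t\,\big(M-X^\top K^{-1}X\big)\,.
\]
The first is the unprojected MT-OMD iterate for the clique matrix.
In the second, the learned block $K$ shares the gradients among tasks in place of $A_0^{-1}$, and a learned preconditioner acts on the features.
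\end{remark}

\section{Conclusion}

The interaction matrix of MT-OMD can be learned online, under adversarial losses and activations.
In the Euclidean case we identified the minimax cost of doing so up to an absolute constant, and the resulting bound contains the task variance bound as a special case.
Compared with MT-OMD, our constants are larger and our updates have no closed form.
Two questions remain open: (1) whether the factor $\sqrt{\ln(2N)}$ and the condition on $T$ in Proposition~\ref{prop:norms} can be removed, and (2) which non-Euclidean regularizers admit a stable lifting of polynomial size with the same guarantee.

\appendix
\section{Technical Proofs}\label{apx:proofs}

The results are proved in the order in which they were stated.
The table below collects the recurring notation.

\begin{center}
\begin{tabular}{l|l}
{\bf Notation}&{\bf Meaning}\\\toprule
$U\in\R^{N\times d}$, with rows $u_i$&Comparator\\
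$D$, $L$&Bounds on the norms of models and subgradients\\
$\kappa(A)$&Largest diagonal entry of $A^{-1}$\\
$\|U\|_A$, $\cE_A(U)$&Norm of $U$ and gradient energy along $U$, for the matrix $A$\\
$A_0$&Clique matrix, normalized so that $\kappa(A_0)=1$\\
$\cK$, $\Pi$, $\Psi$, $h_t$&Domain, prediction map, regularizer and penalties of a lifting\\
$K$, $X$, $M$&Blocks of $W$, of sizes $N\times N$, $N\times d$ and $d\times d$\\
$\Bld$, $\Brt$&Bregman divergences of $-\ln\det W$ and $-\tr M^{1/2}$\\\bottomrule
\end{tabular}
\end{center}

\subsection{Proof of Theorem~\ref{thm:generic}}

Let $f_t(w)=\langle g_t,\Pi(w)^{(i_t)}\rangle+h_t(w)$ and $F_t=\Psi+\sum_{s<t}f_s$.
Fix $w'\in\cK$, and let $\Delta_\tau$ be the numerator in~\eqref{eq:bregman} for the pair $(w',w_t)$.
Since $w_t$ minimizes $F_t$ and the $f_s$ are convex,
\[
F_t(w_t)\le F_t\big((1-\tau)w_t+\tau w'\big)\le(1-\tau)F_t(w_t)+\tau F_t(w')-\Delta_\tau\,.
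\]
Dividing by $\tau$ and letting $\tau\downarrow0$ gives $F_t(w')-F_t(w_t)\ge B_\Psi(w',w_t)$.
Taking $w'=w_{t+1}$ and using~\eqref{eq:stable}, we get
\[
F_{t+1}(w_{t+1})-F_t(w_t)\ge f_t(w_{t+1})+B_\Psi(w_{t+1},w_t)\ge\langle g_t,x_t\rangle\,.
\]
We sum over $t$ and use $F_1(w_1)=\Psi(w_1)\ge0$.
For any $w\in\cK$ with $\Pi(w)=U$,
\[
\sum_{t=1}^T\langle g_t,x_t\rangle\le F_{T+1}(w_{T+1})\le F_{T+1}(w)=\Psi(w)+\sum_{t=1}^T\big(\langle g_t,u_{i_t}\rangle+h_t(w)\big)\,.
\]
The claim follows from~\eqref{eq:regret}.\qed

\subsection{Proof of Proposition~\ref{prop:ogd}}

The first lemma shows that a quadratic form cannot shrink by a large factor unless $\Brt$ is large.

\begin{lemma}\label{lem:root}
Let $M,M'\succ0$ and $\|g\|_2\le L$, and write $q=g^\top Mg$ and $q'=g^\top M'g$.
Then
\[
\sqrt{q}\le2\sqrt{q'}+2L\,\Brt(M',M)\,.
\]
\end{lemma}

\begin{proof}
The gradient of $-\tr M^{1/2}$ is $-\frac12M^{-1/2}$, so that
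\begin{equation}\label{eq:brt}
2\Brt(M',M)=\tr(M^{-1/2}M')-2\tr M'^{1/2}+\tr M^{1/2}=\big\|(M'^{1/2}-M^{1/2})M^{-1/4}\big\|_F^2\,.
\end{equation}
By the Cauchy--Schwarz inequality, $\|M^{1/4}g\|_2^2=g^\top M^{1/2}g\le L\sqrt{q}$.
Therefore
\begin{align*}
q-2\sqrt{qq'}\le\big(\sqrt{q}-\sqrt{q'}\big)^2&\le\big\|(M'^{1/2}-M^{1/2})g\big\|_2^2\\
&\le2\Brt(M',M)\,\|M^{1/4}g\|_2^2\le2L\sqrt{q}\,\Brt(M',M)\,.
\end{align*}
If $q>0$ we divide by $\sqrt{q}$, and if $q=0$ there is nothing to prove.
\end{proof}

The second lemma is the stability inequality for $W$.
It needs no bound on $M$ and no restriction on $\theta$.

\begin{lemma}\label{lem:key}
Let $W,W'\succ0$ have blocks $(K,X,M)$ and $(K',X',M')$.
Assume $K_{ii}\le2$, $K'_{ii}\le2$ and $\|g\|_2\le L$.
Then, for every $\theta>0$,
\[
e_i^\top(X-X')g\le\frac{9\theta}{2}\,g^\top M'g+\frac{\Bld(W',W)}{\theta}+3L\,\Brt(M',M)\,.
\]
\end{lemma}

\begin{proof}
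Let $G=(W^{-1/2}W'W^{-1/2})^{1/2}$, with eigenvalues $\nu_j>0$, and let $\delta=\|I-G\|_{\mathrm{op}}$.
Since $\ln\nu\le\nu-1$,
\begin{equation}\label{eq:bld}
\Bld(W',W)=\sum_j\big(\nu_j^2-1-2\ln\nu_j\big)\ge\sum_j(\nu_j-1)^2\ge\delta^2\,.
\end{equation}
Define $a=W^{1/2}\binom{e_i}{0}$ and $b=W^{1/2}\binom{0}{g}$, and let $q,q'$ be as in Lemma~\ref{lem:root}.
Because $W'=W^{1/2}G^2W^{1/2}$, we have
\[
\|a\|_2^2=K_{ii}\le2\,,\qquad\|Ga\|_2^2=K'_{ii}\le2\,,\qquad\|b\|_2^2=q\,,\qquad\|Gb\|_2^2=q'\,,
\]
and, by the symmetry of $G$,
\[
e_i^\top(X-X')g=\langle a,b\rangle-\langle Ga,Gb\rangle=\big\langle(I-G)a,\ b+Gb\big\rangle\,.
\]
The middle expression is at most $\sqrt2(\sqrt{q}+\sqrt{q'})$, and the last one is at most $\sqrt2\,\delta(\sqrt{q}+\sqrt{q'})$.
Together with Lemma~\ref{lem:root}, this gives
\begin{align*}
e_i^\top(X-X')g&\le\sqrt2\,\min\{\delta,1\}\Big(3\sqrt{q'}+2L\,\Brt(M',M)\Big)\\
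&\le3\sqrt2\,\delta\sqrt{q'}+3L\,\Brt(M',M)
\le\frac{\delta^2}{\theta}+\frac{9\theta}{2}\,q'+3L\,\Brt(M',M)\,.
\end{align*}
We conclude with~\eqref{eq:bld}.
\end{proof}

\noindent{\bf Proof of Proposition~\ref{prop:ogd}.}
We first check that the lifting is stable.
The set $\cK$ contains $(Z,W_0)$ for every $Z\in\bV$.
On $\cK$, the linear terms in~\eqref{eq:update} are bounded and the penalties are nonnegative.
Moreover, $\Psi$ tends to infinity when $Z$ or $W$ becomes unbounded, or when $W$ approaches a singular matrix.
The objective thus has compact sublevel sets in $\cK$, and its minimum is attained.

Affine terms do not change a Bregman divergence, so
\[
B_\Psi(w',w)=\frac{\|Z'-Z\|_{A_0}^2}{2\eta}+\frac{\Bld(W',W)}{\theta}+3L\,\Brt(M',M)\,.
\]
Since $\|A_0^{-1/2}e_i\|_2=1$ for all $i$,
\[
e_{i_t}^\top(Z-Z')g_t\le\|Z-Z'\|_{A_0}\,\|g_t\|_2\le\frac{\|Z-Z'\|_{A_0}^2}{2\eta}+\frac\eta2\|g_t\|_2^2\,.
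\]
Adding this inequality to Lemma~\ref{lem:key} proves~\eqref{eq:stable}.

Next we represent the comparator.
Let $w=(U'',W_0+W_1)$, where
\[
W_1=\begin{pmatrix}A^{-1}&U'\\U'^\top&U'^\top AU'\end{pmatrix}=\begin{pmatrix}A^{-1/2}\\U'^\top A^{1/2}\end{pmatrix}\begin{pmatrix}A^{-1/2}\\U'^\top A^{1/2}\end{pmatrix}^{\!\top}\succeq0\,.
\]
Then $W_0+W_1\succ0$, $K_{ii}=1+(A^{-1})_{ii}\le2$ and $\Pi(w)=U$, so that $w\in\cK$.
The lower right block is $M=\beta^2I_d+U'^\top AU'$.
We have
\[
\Bld(W_0+W_1,W_0)=\tr(W_0^{-1}W_1)-\ln\det(I+W_0^{-1}W_1)\le\tr(W_0^{-1}W_1)\le N+\frac{\|U'\|_A^2}{\beta^2}\,.
\]
By~\eqref{eq:brt} and $\tr M^{1/2}\ge d\beta$,
\[
\Brt(M,\beta^2I_d)=\frac{\|U'\|_A^2}{2\beta}+d\beta-\tr M^{1/2}\le\frac{\|U'\|_A^2}{2\beta}\,.
\]
Recall that $\theta\beta^2=\eta$, and note that $\frac{3L}{2\beta}=\frac{3L\sqrt{\eta\theta}}{2\eta}\le\frac1\eta$.
Hence
\[
\Psi(w)\le\frac{\|U''\|_{A_0}^2}{2\eta}+\frac{N}{\theta}+\frac{2\|U'\|_A^2}{\eta}\,,\qquad
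\sum_{t=1}^Th_t(w)=5\eta\sum_{t=1}^T\|g_t\|_2^2+\frac{9\theta}{2}\,\cE_A(U')\,.
\]
Theorem~\ref{thm:generic} completes the proof.\qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{apx:main}

We first recall the analysis of Hedge.
Let $\epsilon=1/(DL\sqrt{T})$, and let $\bar\mu_{t,j}$ be the normalized weights in round $t$, so that $\bar\mu_{1,j}\ge2^{-j-1}$.
The losses $\langle g_t,x_{t,j}\rangle$ lie in $[-DL,DL]$, and Hoeffding's lemma gives
\[
\ln\sum_j\bar\mu_{t,j}\,e^{-\epsilon\langle g_t,x_{t,j}\rangle}\le-\epsilon\langle g_t,x_t\rangle+\frac{\epsilon^2D^2L^2}{2}\,.
\]
The left-hand sides telescope, and for every $j$ their sum is at least $\ln\bar\mu_{1,j}-\epsilon\sum_t\langle g_t,x_{t,j}\rangle$.
Since $j+1\le2^j$, we obtain
\begin{equation}\label{eq:hedge}
\sum_{t=1}^T\langle g_t,x_t-x_{t,j}\rangle\le\Big((j+1)\ln2+\frac12\Big)DL\sqrt{T}\le1.2\cdot2^jDL\sqrt{T}\,.
\end{equation}

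Assume $T\ge N$.
Then $\eta_j\theta_jL^2=N/(4T)\le1/4$, and Proposition~\ref{prop:ogd} applies to every instance.
Fix $(U',U'',A)$, and let $C\ge\Gamma_0$ be the square root in the statement.
By~\eqref{eq:grid}, the linearized regret of instance $j$ is at most
\[
\frac{4L^2T\|U'\|_A^2+L^2T\|U''\|_{A_0}^2+\frac94N\cE_A(U')}{\Gamma_j}+\frac52\Gamma_j+2\Gamma_j\le\frac{4C^2}{\Gamma_j}+4.5\,\Gamma_j\,.
\]
With~\eqref{eq:hedge}, this gives $R_T(U)\le4C^2/\Gamma_j+5.7\,\Gamma_j$ for all $j\le J$.

Because $A_0\preceq2I_N$, the choice $U'=0$ has $C\le\sqrt{1+2N}\,\Gamma_0\le2N\Gamma_0$.
The infimum may therefore be restricted to triples with $C\le2N\Gamma_0$.
For such a triple, some $j\le J$ satisfies $C/2<\Gamma_j\le C$.
The convex function $x\mapsto4/x+5.7x$ equals $10.85$ at $x=1/2$ and $9.7$ at $x=1$.
Hence $R_T(U)\le11\,C$.

If $T<N$, let $I$ be a set of $T$ tasks that contains all the activated ones.
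We apply the bound just proved to the rows of $U,U',U''$ indexed by $I$, and to $\tilde A=((A^{-1})_{II})^{-1}$.
We have $\kappa(\tilde A)\le1$.
For every $z\in\R^N$, the Schur complement formula gives
\[
z_I^\top\tilde Az_I=\min\big\{y^\top Ay\colon y_I=z_I\big\}\le z^\top Az\,.
\]
The same holds for $A_0$, and $((A_0^{-1})_{II})^{-1}$ is the normalized clique matrix on $T$ tasks.
Thus no term in the bound increases under the restriction.\qed

\subsection{Proof of Proposition~\ref{prop:subspace}}\label{apx:subspace}

Take $U'=UP$ and $U''=U(I_d-P)$.
For $\varepsilon>0$, define $A$ by
\[
A^{-1}=\frac{U'U'^\top+\varepsilon D^2I_N}{(1+\varepsilon)D^2}\,.
\]
The rows of $U'$ have norm at most $D$, so $\kappa(A)\le1$.
By the singular value decomposition, $U'^\top(U'U'^\top+\varepsilon D^2I_N)^{-1}U'$ is dominated by the projector onto the row space of $U'$, and hence by $P$.
Thus $U'^\top AU'\preceq(1+\varepsilon)D^2P$, which yields
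\begin{equation}\label{eq:rank}
\|U'\|_A^2\le(1+\varepsilon)D^2k\,,\qquad\cE_A(U')\le(1+\varepsilon)D^2L^2T\,\omega_S\,.
\end{equation}
Let $u_i''$ be the rows of $U''$ and $\bar u''$ their mean.
The definition of $A_0$ gives
\[
\|U''\|_{A_0}^2=2\sum_{i=1}^N\|u_i''-\bar u''\|_2^2+\frac{2N}{N+1}\|\bar u''\|_2^2\le2D^2\big(\sigma_S^2(N-1)+1\big)\,.
\]
Substituting into Theorem~\ref{thm:main} and letting $\varepsilon\downarrow0$ proves~\eqref{eq:subspace}.

For~\eqref{eq:spread}, take $U'=U$.
If the gradients are $r$-spread, then for every $A$,
\[
\cE_A(U)=\tr\Big(U^\top AU\sum_tg_tg_t^\top\Big)\le\frac{L^2T}{r}\,\|U\|_A^2\,.
\]
It remains to take the infimum over $A$.\qed

\subsection{Proof of Proposition~\ref{prop:lower}}

We use the classical random sign argument, with three settings of its parameters.
Fix integers $n\le N$ and $c\le r$, and a number $b\in[0,1]$.
Let $i_t$ cycle through $1,\dots,n$, and let $j_t$ cycle through $1,\dots,c$.
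With independent uniform signs $\epsilon_t$, set
\[
g_t=\epsilon_t\,L\sqrt{\frac{c}{2r}}\ e_{j_t}\,,\qquad\ell_t(x)=\langle g_t,x\rangle\,.
\]
Then $\|g_t\|_2\le L$.
Each coordinate is used at most $\lceil T/c\rceil\le2T/c$ times, so the gradients are $r$-spread for every choice of signs.

Let $G_i=\sum_{t\colon i_t=i}g_t$.
Set $u_i=-bD\,G_i/\|G_i\|_2$, or $u_i=0$ if $G_i=0$.
The learner has zero expected loss, and hence $\E[R_T(U)]=bD\sum_{i\le n}\E\|G_i\|_2$.
For a sum $G=\sum_t\epsilon_tv_t$ with deterministic vectors $v_t$,
\[
\E\|G\|_2^4=\Big(\sum_t\|v_t\|_2^2\Big)^2+2\sum_{s\ne t}\langle v_s,v_t\rangle^2\le3\big(\E\|G\|_2^2\big)^2\,.
\]
H\"older's inequality then gives $\E\|G\|_2\ge(\E\|G\|_2^2/3)^{1/2}$.
Each task $i\le n$ is active at least $\lfloor T/n\rfloor\ge T/(2n)$ times, so
\begin{equation}\label{eq:lb}
\E[R_T(U)]\ge DL\sqrt{\frac{T}{12}\cdot\frac{b^2nc}{r}}\,.
\end{equation}
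Some choice of signs attains this value.
We consider three cases.
\begin{itemize}
\item If $(n,c,b)=(k,r,1)$, at most $k$ rows of $U$ are nonzero. They lie in a subspace $S$ of dimension $k$, and $b^2nc/r=k$.
\item If $(n,c,b)=(N,k,1)$, all rows lie in $S=\mathrm{span}(e_1,\dots,e_k)$, and $b^2nc/r=Nk/r$.
\item If $(n,c,b)=\big(N,r,\sigma\sqrt{(N-1)/N}\big)$, then $\sum_i\|u_i-\bar u\|_2^2\le\sum_i\|u_i\|_2^2\le\sigma^2D^2(N-1)$. Hence $\sigma_S\le\sigma$ for every $S$, and $b^2nc/r=\sigma^2(N-1)$.
\end{itemize}
The largest of the three values is at least a third of their sum, and~\eqref{eq:lb} gives the claimed bound.
If $\sigma=0$, the largest value comes from one of the first two cases.
There $U=UP$, and~\eqref{eq:rank} shows that $\gamma(U)\le D\sqrt{k}$.\qed

\subsection{Proof of Proposition~\ref{prop:separation}}

For $S=\mathrm{span}(v)$ we have $k=1$, $\sigma_S=0$ and $N\omega_S\le1$.
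Bound~\eqref{eq:subspace} is then at most $11\sqrt5\,DL\sqrt{T}\le25\,DL\sqrt{T}$.

For any $\eta$, the right-hand side of~\eqref{eq:mtomd} is at least $DL\sqrt{T\,\kappa(A)\,s^\top As}$.
The Cauchy--Schwarz inequality gives $A_{ii}\ge1/(A^{-1})_{ii}$.
The average of $s^\top As$ over $s\in\{-1,1\}^N$ is therefore $\tr A\ge N/\kappa(A)$, and some $s$ satisfies $\kappa(A)\,s^\top As\ge N$.\qed

\subsection{Proof of Theorem~\ref{thm:general}}

We show that the lifting is stable, and then construct a representation of $U$.
That construction also shows that $\cK$ is nonempty whenever the theorem is not vacuous.

\begin{lemma}\label{lem:general}
If $\cK$ is nonempty, lifting~\eqref{eq:lift_general} is stable.
\end{lemma}

\begin{proof}
Let $\phi$ be convex and continuous on $\cY$.
Its perspective $(p,z)\mapsto p\,\phi(z/p)$, extended by $0$ at the origin, is convex and continuous on the compact convex set $\{(p,z)\colon0\le p\le1,\ z\in p\cY\}$.
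Thus $\Psi$ and $h_t$ are convex and continuous on the compact convex set $\cK$, and the minimum in~\eqref{eq:update} is attained.

Both sides of~\eqref{eq:stable} are sums over $(n,l)$, so it suffices to treat one block.
We drop the indices $n,l,t$, and write $i=i_t$.
Let $(p,y)$ and $(p',y')$ describe the block at $w$ and at $w'$, choosing $y_s$ or $y_s'$ arbitrarily in $\cY$ where the mass is zero.
We claim that the contribution of this block to $B_\Psi(w',w)$ is at least
\begin{equation}\label{eq:dilated}
\frac{\KL(p'\,\|\,p)}{\vartheta}+\frac{\lambda}{2\eta}\sum_sp'_s\|y'_s-y_s\|^2\,.
\end{equation}
Let $p^\tau=(1-\tau)p+\tau p'$.
For the function $\KL(\cdot\,\|\,\pi)$, the numerator in~\eqref{eq:bregman} equals
\[
(1-\tau)\KL(p\,\|\,p^\tau)+\tau\KL(p'\,\|\,p^\tau)\ge\tau\KL(p'\,\|\,p^\tau)\,,
\]
which gives the first term of~\eqref{eq:dilated} in the limit.
If that term is infinite, the claim and~\eqref{eq:stable} are trivial.
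We may thus assume that $p_s>0$ whenever $p_s'>0$.
For each $s$ with $p_s>0$, strong convexity with weights $(1-\tau)p_s/p^\tau_s$ and $\tau p'_s/p^\tau_s$ shows that the numerator for $p_s\psi(y_s)$ is at least
\[
\frac\lambda2\cdot\frac{\tau(1-\tau)\,p_sp'_s}{p^\tau_s}\,\|y'_s-y_s\|^2\,.
\]
Dividing by $\tau$ and letting $\tau\downarrow0$ gives the second term of~\eqref{eq:dilated}.

Now let $\zeta_s=as_i\langle g,y_s\rangle$ and $\zeta'_s=as_i\langle g,y'_s\rangle$.
The definition of $\vartheta$ ensures that $|\vartheta\zeta_s|\le\frac12$, $|\vartheta\zeta'_s|\le\frac12$ and $\vartheta a^2\le\theta$.
We use the inequality $e^{-x-x^2}\le1-x$, valid for $x\le\frac12$, followed by the Gibbs variational formula:
\begin{align*}
\sum_sp_s\zeta_s\le-\frac1\vartheta\ln\sum_sp_s(1-\vartheta\zeta_s)
&\le-\frac1\vartheta\ln\sum_sp_s\,e^{-\vartheta(\zeta_s+\vartheta\zeta_s^2)}\\
&\le\sum_sp'_s\big(\zeta_s+\vartheta\zeta_s^2\big)+\frac{\KL(p'\,\|\,p)}{\vartheta}\,.
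\end{align*}
The map $\zeta\mapsto\zeta+\vartheta\zeta^2$ is $2$-Lipschitz on $\{|\vartheta\zeta|\le\frac12\}$.
Therefore
\begin{align*}
\zeta_s+\vartheta\zeta_s^2&\le\zeta'_s+\vartheta(\zeta'_s)^2+2a\,|s_i|\,\|g\|_\star\|y'_s-y_s\|\\
&\le\zeta'_s+s_i^2\Big(\theta\langle g,y'_s\rangle^2+\frac{2\eta a^2}{\lambda}\|g\|_\star^2\Big)+\frac{\lambda}{2\eta}\|y'_s-y_s\|^2\,.
\end{align*}
The last two displays and~\eqref{eq:dilated} give~\eqref{eq:stable} for the block.
\end{proof}

\noindent{\bf Proof of Theorem~\ref{thm:general}.}
Let $Q=A^{-1/2}$, and let $y_1,\dots,y_N\in\cY$ be the rows of $A^{1/2}U$.
Then
\[
u_i=\sum_nQ_{in}y_n\,,\qquad\sum_nQ_{in}^2=(A^{-1})_{ii}\le\kappa\,.
\]
In particular $|Q_{in}|\le a_0$.
Let $l(i,n)$ be the largest $l<m$ with $|Q_{in}|\le a_l$, and let $I_{nl}=\{i\colon l(i,n)=l\}$.
Either $a_{l(i,n)}<2|Q_{in}|$, or $l(i,n)=m-1$ and $a_{l(i,n)}^2\le\kappa/N$.
Hence, for every $i$,
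\begin{equation}\label{eq:levels}
\sum_na_{l(i,n)}^2\le\sum_n\Big(4Q_{in}^2+\frac\kappa N\Big)\le5\kappa\,,\qquad\sum_na_{l(i,n)}\le\sqrt{5\kappa N}\,.
\end{equation}

Let $p^{nl}$ be the law of a vector $s$ with independent coordinates, where $s_i=0$ for $i\notin I_{nl}$, and $s_i\in\{-1,1\}$ has mean $Q_{in}/a_l$ for $i\in I_{nl}$.
Let $y^{nl}_s=y_n$ for all $s$.
The resulting point $w$ has $\Pi(w)^{(i)}=\sum_nQ_{in}y_n=u_i$, so that $w\in\cK$.

For each $n$, the task $i_t$ belongs to exactly one set $I_{nl}$.
By~\eqref{eq:levels},
\[
h_t(w)\le\theta\sum_n\langle g_t,y_n\rangle^2+\frac{10\kappa\eta}{\lambda}\|g_t\|_\star^2=\theta\,(Ug_t)^\top A\,(Ug_t)+\frac{10\kappa\eta}{\lambda}\|g_t\|_\star^2\,.
\]

The terms of $\Psi(w)$ that involve $\psi$ add up to $m\,\bpsi(A^{1/2}U)/\eta$.
The normalizing constant of $\pi$ is $(1+1/N)^N\le e$, so $\KL(p^{nl}\,\|\,\pi)\le|I_{nl}|\Lambda+1$.
Using~\eqref{eq:levels}, $N\ge2$ and $\Lambda\ge\ln4$, we get
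\begin{align*}
\sum_{n,l}a_l^2\big(|I_{nl}|\Lambda+1\big)&\le5\kappa N\Lambda+\tfrac43\kappa N\le6\kappa N\Lambda\,,\\
\sum_{n,l}a_l\big(|I_{nl}|\Lambda+1\big)&\le\sqrt{5\kappa}\,N^{3/2}\Lambda+2\sqrt\kappa\,N\le\tfrac72\sqrt\kappa\,N^{3/2}\Lambda\,.
\end{align*}
By the definition of $\vartheta_l$,
\[
\sum_{n,l}\frac{\KL(p^{nl}\,\|\,\pi)}{\vartheta_l}\le\frac{6\kappa N\Lambda}{\theta}+7\rho L\sqrt\kappa\,N^{3/2}\Lambda\,.
\]
The result follows from Lemma~\ref{lem:general} and Theorem~\ref{thm:generic}.\qed

\subsection{Proof of Proposition~\ref{prop:norms}}\label{apx:norms}

Restricting $\psi=\frac12\|\cdot\|^2$ to a line through the origin shows that $\lambda\le1$.
For $N\ge2$ we also have $m\le2+\log_4N\le2\Lambda$ and $\Lambda\ge1$.
For $j=0,\dots,J$, we now set $\Gamma_j=2^jDL\sqrt{T/\lambda}$.
Instance $j$ takes for $\cY$ the centered ball of radius $\rho_j$, with
\[
\kappa=1\,,\qquad\rho_j=2^{j+1}D\,,\qquad\eta_j=\frac{\sqrt\Lambda\,\lambda\,\Gamma_j}{L^2T}\,,\qquad\theta_j=\frac{\sqrt\Lambda\,N}{\Gamma_j}\,.
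\]
Every instance has a nonempty domain, since $A=I_N$ is admissible for every $U\in\bV$.
The instances are combined as in Algorithm~\ref{alg}.
The proof of~\eqref{eq:hedge} is valid for any norm, so the regret against instance $j$ is at most $1.2\,\Gamma_j$.

Let $C\ge\Gamma_0$ be the square root inside the infimum.
For $A=I_N$ we have $C^2\le(1+N+N^2)\Gamma_0^2$, so we may restrict attention to matrices with $C\le2N\Gamma_0$.
Choose $j\le J$ with $C/2<\Gamma_j\le C$.
Each row of $A^{1/2}U$ has norm at most $\|U\|_A\le DC/\Gamma_0\le\rho_j$, so Theorem~\ref{thm:general} applies to instance $j$.
Its first and third terms add up to at most $\sqrt\Lambda\,C^2/\Gamma_j$.
Its second and fourth terms are at most $10\sqrt\Lambda\,\Gamma_j$ and $6\sqrt\Lambda\,\Gamma_j$.
Because $T\ge N^3\Lambda$, its last term is at most $14\sqrt\Lambda\,\Gamma_j$.
Altogether,
\[
R_T(U)\le\sqrt\Lambda\,\Big(\frac{C^2}{\Gamma_j}+31.2\,\Gamma_j\Big)\le33\sqrt\Lambda\,C\,,
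\]
where we used $1/x+31.2x\le33$ on $[1/2,1]$.\qed

\section{Technical Comparison to Earlier Bounds}\label{apx:comparison}

We translate the closest earlier bounds into our notation, in the Euclidean case, omitting constants, logarithmic factors and lower order terms.
Let $T_i$ be the number of activations of task $i$, and let $\Sigma=\sum_tg_tg_t^\top$.

\begin{center}
\begin{tabular}{l|l}
{\bf Reference}&{\bf Leading terms}\\\toprule
\citet{mtomd}&$DL\sqrt{1+\sigma^2(N-1)}\,\sqrt{T}$\\[2pt]
\citet{denevi}&$L\min_v\big(\|v\|_2\sqrt{T}+\sum_i\|u_i-v\|_2\sqrt{T/N}\big)$\\[2pt]
\citet{foster}&$\|U\|_{\mathrm{tr}}\sqrt{\max\{L^2\max_iT_i,\ \|\Sigma\|_{\mathrm{op}}\}}$\\[2pt]
\citet{herbster}; \citet{liu}&$\sqrt{L^2T\|U\|_A^2+NT\max_t(Ug_t)^\top A(Ug_t)}$, \ $\kappa(A)\le1$\\\bottomrule
\end{tabular}
\end{center}

The second line is for tasks of equal length.
In the last two lines, $g_t$ stands for a feature vector that is seen before the prediction.
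The last line corresponds to binary matrix completion with no side information on the tasks and a linear kernel on the features.
It requires the margin and the quasi-dimension to be supplied to the algorithm.

Theorem~\ref{thm:main} is at most a constant times the first bound on every instance.
Up to the single task term $DL\sqrt{T}$, the same holds for the last one.
We do not claim that it dominates the other two on every instance.
It can, however, be smaller than all four by a factor of order $\sqrt{N}$.

To see this, let $N$ be even, let $2N$ divide $T$, and let $v_1,\dots,v_N$ be orthonormal.
Give each task $T/N$ rounds.
Set $u_i=Dv_1$ for half of the tasks and $u_i=-Dv_1$ for the others.
Let half of the gradients be $\pm Lv_2$, and divide the other half equally among $\pm Lv_1,\dots,\pm Lv_N$.
Then:
\begin{itemize}
\item $\sigma^2(N-1)=N$, and $\sum_i\|u_i-v\|_2\ge ND$ for every $v$;
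\item $\|U\|_{\mathrm{tr}}=D\sqrt{N}$ and $\|\Sigma\|_{\mathrm{op}}\ge L^2T/2$;
\item $\max_t(Ug_t)^\top A(Ug_t)\ge D^2L^2$ whenever $\kappa(A)\le1$, because $z^\top Az\ge z_i^2/(A^{-1})_{ii}$ for all $z$ and $i$.
\end{itemize}
Each line of the table is thus of order at least $DL\sqrt{NT}$.
For $S=\mathrm{span}(v_1)$ we have $k=1$, $\sigma_S=0$ and $\omega_S=1/(2N)$, and~\eqref{eq:subspace} gives $R_T(U)\le24\,DL\sqrt{T}$.

\end{document}
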